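# Task-relevant Information in Self-supervised Learning from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning trains a representation of one view of the data to be informative about another view. The main theorem of Tsai et al. (2021) says that such a representation loses at most $\epsilon_{\rm info}$ of the task-relevant information when the views are redundant up to $\epsilon_{\rm info}$, and that a minimal one retains the least. This paper obtains both conclusions by substituting twice into one inequality, whose proof is a single display. The argument needs only the chain rule and an elementary lemma, which we prove. It allows continuous views and tasks, and it does not assume that the minimal representation can be recovered from the second view. We also show that two steps of the published proof fail, and we correct the companion theorem on task-irrelevant information, which is false as stated.

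## 1 Introduction

Self-supervised learning (SSL) fits an encoder to an input $X$ and a signal $S$ derived from the same data, such as two augmentations of one image (Chen et al., 2020). The encoder never sees the downstream task $T$, yet its output is often useful for that task. Tsai et al. (2021) explain this through the *multi-view assumption* $I(X;T|S)\le\epsilon_{\rm info}$. They call a representation $Z$ *sufficient* if it maximizes $I(Z;S)$, and *minimal* if it also minimizes $H(Z|S)$ among the maximizers. Their main theorem (Theorem 1) makes two substantial assertions: 1) an *ordering*, that a minimal representation carries no more information about $T$ than any sufficient one; and 2) a *loss bound*, that it still carries at least $I(X;T)-\epsilon_{\rm info}$.

Our first contribution is a short proof of the whole theorem. Let $M$ be the conditional distribution of $S$ given $X$, regarded as a representation of $X$. We show that any two sufficient representations $Y$ and $Z$ satisfy

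$$
I(Y;T)\le I(Z;T)+I(Y;T|M,S). \tag{1}
$$

The last term is zero when $Y$ is minimal, which gives the ordering. It is at most $\epsilon_{\rm info}$ when $Y=X$, which gives the loss bound. The object $M$ is classical, and the chain-rule step behind (1) follows Federici et al. (2020). The simplification comes from carrying out that step conditionally on $M$, so that one calculation serves both assertions.

Our second contribution concerns what can be discarded. Two examples on binary variables show that the published proof of the main theorem has gaps, and that the equalities in Theorem 2 of Tsai et al. (2021) can fail. We prove a corrected version of that theorem.

## 2 A Multi-view Framework with One Comparison

**Notations.** The variables $X$, $S$ and $T$ take values in standard Borel spaces, so each may be discrete or continuous. A *representation* is any measurable function of $X$ with values in such a space. The phrase "is a function of" is understood almost surely. Information quantities lie in $[0,\infty]$, and $H(A|C):=I(A;A|C)$, which is the Shannon conditional entropy when $A$ is discrete.

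We use two textbook facts (Cover & Thomas, 2006; Gray, 2011). First, $I(A;B|C)\ge0$, with equality exactly when $A$ and $B$ are independent given $C$. Second, the chain rule $I(A;B,D|C)=I(A;B|C)+I(A;D|B,C)$ holds. In particular, $I(A;D|C)\le H(A|C)$, and whenever $B$ is a function of $A$,

$$
I(A;D|C)=I(B;D|C)+I(A;D|B,C),\qquad H(A|C)=H(B|C)+H(A|B,C). \tag{2}
$$

In both identities, each term on the right is at most the left side. The proofs are in Appendices B and C.

### 2.1 Multi-view Assumption

The only assumption linking the task to the views is the following.

**Assumption 1** (Multi-view redundancy; Sridharan & Kakade, 2008)**.** $I(X;T|S)\le\epsilon_{\rm info}$ for a real number $\epsilon_{\rm info}\ge0$.

No conditional independence among $X$, $S$ and $T$ is required, and $T$ need not be determined by either view.

### 2.2 Minimal and Sufficient Representations

We recall the four representations that Tsai et al. (2021) compare. As in their proof, the optimization ranges over all representations.

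**Definition 1** (Supervised representations)**.** $Z^{\rm sup}$ is any maximizer of $I(Z;T)$. Among these maximizers, $Z^{\rm sup_{min}}$ is any minimizer of $H(Z|T)$.

**Definition 2** (Self-supervised representations)**.** $Z^{\rm ssl}$ is any maximizer of $I(Z;S)$, and such a maximizer is called *sufficient*. Among the sufficient representations, $Z^{\rm ssl_{min}}$ is any minimizer of $H(Z|S)$.

The two optimal values in Definition 2 are understood to be finite, which is automatic when $H(X)<\infty$. Tsai et al. leave this convention implicit. Appendix A shows that the theorem is false if either half of it is dropped, and gives the form of the theorem that holds for infinite values.

**Theorem 1** (Task-relevant information is kept up to $\epsilon_{\rm info}$; Theorem 1 of Tsai et al., 2021)**.** *Under Assumption 1,*

$$
I(X;T)=I(Z^{\rm sup};T)=I(Z^{\rm sup_{min}};T)\ge I(Z^{\rm ssl};T)\ge I(Z^{\rm ssl_{min}};T)\ge I(X;T)-\epsilon_{\rm info}.
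$$

The last two inequalities are the ordering and the loss bound. The Bayes error bounds in Theorem 4 of Tsai et al. (2021) use this theorem only through its statement, so our proof supports them as well.

For task-irrelevant information, their Theorem 2 asserts

$$
\begin{aligned}
I(Z^{\rm ssl};X|T)&=I(X;S|T)+I(Z^{\rm ssl};X|S,T)\\
&\ge I(Z^{\rm ssl_{min}};X|T)=I(X;S|T)\ge I(Z^{\rm sup_{min}};X|T)=0.
\end{aligned} \tag{3}
$$

Each of the three equalities can fail (Section 3). We prove the following replacement.

**Theorem 2** (Task-irrelevant information, corrected)**.** *Under Assumption 1, let $Z$ be sufficient and put $\delta(Z):=I(X;S|Z,T)$. Then $0\le\delta(Z)\le\epsilon_{\rm info}$ and*

$$
I(Z;X|T)=I(X;S|T)+I(Z;X|S,T)-\delta(Z).
$$

*Moreover,*

$$
I(Z^{\rm ssl};X|T)\ge I(Z^{\rm ssl_{min}};X|T)\ge I(X;S|T)-\epsilon_{\rm info}.
$$

*If $T$ is a function of $X$, then $\delta(Z)=0$, and (3) holds if and only if $H(Z^{\rm ssl_{min}}|S,T)=0$.*

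Thus the compression gap $I(X;S|T)$ is, up to $\epsilon_{\rm info}$, a lower bound on the task-irrelevant information that remains. It need not be the exact amount.

### 2.3 Connections with Predictive Learning

Both proofs use the best possible prediction of the signal from the input,

$$
M:=P(S\in\cdot\,|X).
$$

For discrete $S$, this is the vector $(P(S=s|X))_s$. In general, we record it as the sequence $M_k:=P(S\in A_k|X)$, where $A_1,A_2,\dots$ is a countable algebra generating the Borel sets of the signal space. In either case $M$ is a representation.

A representation is sufficient exactly when it determines $M$ (Lemma 1). In the language of Tsai et al. (2021), forward prediction forces the encoder to keep $M$, while inverse prediction penalizes $H(Z|S)$. The penalty cannot fall below $H(M|S)$, which may be positive. A minimal representation therefore need not be determined by $S$. It is always determined by the pair $(M,S)$, which is why (1) conditions on that pair.

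## 3 Controlled Examples

The following examples locate the gaps in the published argument. They are not used in our proofs.

**Example I - A Noisy Copy.** Let $X$ be a fair bit and $S=X\oplus N$, where $N$ is an independent Bernoulli$(p)$ bit with $0<p<1/2$. Put $h:=H(N)>0$. A function of $X$ is either constant or a relabeling of $X$, and only the latter is sufficient. Hence $H(Z^{\rm ssl_{min}}|S)=h$.

*▷ Results & Discussions.* For $T=X$, we have $I(Z^{\rm ssl_{min}};T|S)=h$. The published proof of the ordering takes this quantity to be zero.

For $T=S$, we have $I(X;T|S)=I(X;S|T)=0$, while

$$
I(Z^{\rm ssl_{min}};X|T)=I(Z^{\rm sup_{min}};X|T)=h.
$$

So the second and third equalities of (3) fail even under exact redundancy.

**Example II - A Parity Task.** Let $X$ and $S$ be independent fair bits, let $T=X\oplus S$, and take $\epsilon_{\rm info}=\log2$. A constant $Z$ is sufficient and minimal.

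*▷ Results & Discussions.* The published proof applies data processing to the interaction information $I(Z;S;T)=I(Z;S)-I(Z;S|T)$, and infers $I(Z;S|T)=I(X;S|T)$ for sufficient $Z$. Here $I(Z;S;T)=0$ exceeds $I(X;S;T)=-\log2$, and the inferred identity reads $0=\log2$. So does the first equality of (3). The example also attains the bound $\delta(Z)\le\epsilon_{\rm info}$ of Theorem 2.

## 4 Related Work

The statement of Theorem 1 is due to Tsai et al. (2021). Their proof decomposes $I(Z;S)$ and $I(X;S)$ through interaction information, maximizes three quantities simultaneously, and then compares the resulting identities. Ours uses none of these steps.

Wang et al. (2022) state a sharpened form of the chain under the additional hypothesis $I(Z^{\rm ssl_{min}};X|S)=0$. That hypothesis excludes every dependent pair of finite views with a strictly positive joint distribution. Indeed, for such a pair, a function of $X$ that is also a function of $S$ is constant, and a constant is not sufficient.

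The closest argument for the loss bound is that of Federici et al. (2020, Corollary 1 and Appendix B). They pass from sufficiency for a view to sufficiency for a task through the chain-rule bound $I(X;T|Z)\le I(X;S|Z)+I(X;T|S)$. Inequality (1) adapts their idea. Their bound compares a representation with the input, so it does not give the ordering of two representations.

Lemma 1 is the classical description of a minimal sufficient statistic (Lehmann & Scheffé, 1950; Bahadur, 1954). Domb (2026) states it in the context of SSL. For discrete variables, it is also known that a sufficient statistic of least entropy equals $M$ up to relabeling (Shalizi & Crutchfield, 2001; Shamir et al., 2010; see also James et al., 2017).

These results can be assembled into another valid proof, which is the shortest alternative we know. Starting from Lemma 1, one converts the objective $H(Z|S)$ into $H(Z)$, proves the uniqueness statement, deduces that $Z^{\rm ssl_{min}}$ is a function of $Z^{\rm ssl}$, and applies data processing. The loss bound then needs the separate calculation of Federici et al. Our saving over this route is more modest than over the published proof. We keep Lemma 1 and one chain-rule calculation, and the ordering costs only one further substitution, with no change of objective or identification of the minimizer.

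A complementary line of work bounds the downstream risk of encoders obtained from contrastive losses (Tosh et al., 2021; Lin & Mei, 2025).

## 5 Conclusion

The ordering and the loss bound for self-supervised representations are two cases of one comparison between sufficient representations. Conditioning on the signal together with its prediction $M$ makes the remainder vanish for minimal representations, with no extra hypothesis on the views. The main theorem of Tsai et al. (2021) therefore holds in full, while their compression identities need the corrections in Theorem 2.

## References

R. R. Bahadur. Sufficiency and statistical decision functions. *Annals of Mathematical Statistics*, 25:423–462, 1954.

T. Chen, S. Kornblith, M. Norouzi, and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

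Y. Domb. Why self-supervised encoders want to be normal. arXiv:2604.27743, 2026.

M. Federici, A. Dutta, P. Forré, N. Kushman, and Z. Akata. Learning robust representations via multi-view information bottleneck. *ICLR*, 2020. arXiv:2002.07017.

R. M. Gray. *Entropy and Information Theory*. Springer, second edition, 2011.

R. G. James, J. R. Mahoney, and J. P. Crutchfield. Information trimming: Sufficient statistics, mutual information, and predictability from effective channel states. *Physical Review E*, 95:060102, 2017.

E. L. Lehmann and H. Scheffé. Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā*, 10:305–340, 1950.

L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.

C. R. Shalizi and J. P. Crutchfield. Computational mechanics: Pattern and prediction, structure and simplicity. *Journal of Statistical Physics*, 104:817–879, 2001.

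O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 411:2696–2711, 2010.

K. Sridharan and S. M. Kakade. An information theoretic framework for multi-view learning. *COLT*, 2008.

C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. *ALT*, 2021. arXiv:2008.10150.

Y.-H. H. Tsai, Y. Wu, R. Salakhutdinov, and L.-P. Morency. Self-supervised learning from a multi-view perspective. *ICLR*, 2021. arXiv:2006.05576.

H. Wang, X. Guo, Z.-H. Deng, and Y. Lu. Rethinking minimal sufficient representation in contrastive learning. *CVPR*, 2022. arXiv:2203.07004.

## A Remarks on Infinite Optimal Values

An infinite optimal value creates ties in Definition 2, and these ties can break Theorem 1. Let $U$ and $N$ be standard Gaussians and $B$ a fair bit, all independent. Take $X=(U,B)$ and $T=B$.

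- If $S=X$, then $I(U;S)=\infty$ and $H(U|S)=0$, so $U$ qualifies as $Z^{\rm ssl_{min}}$. Yet $I(X;T|S)=0$, $I(U;T)=0$ and $I(X;T)=\log2$. The loss bound fails for every $\epsilon_{\rm info}<\log2$.
- If $S=U+N$, then $I(X;S)$ is finite and $M$ is the Gaussian distribution with mean $U$ and variance one. By Lemma 1, every sufficient $Z$ determines $U$, so $H(Z|S)=\infty$. We may thus choose $Z^{\rm ssl}=U$ and $Z^{\rm ssl_{min}}=X$, and the ordering fails.

Differential entropy does not help, since rescaling a representation shifts any finite value by an arbitrary constant.

In such cases one can use the statistical definitions: $Z$ is sufficient if $I(X;S|Z)=0$, and minimal if it is also a function of every sufficient representation. With these definitions, Theorem 1 holds with no finiteness convention, by the same proof. Appendix B uses finiteness only to obtain $I(X;S|Z)=0$ and $H(Z^{\rm ssl_{min}}|M,S)=0$, and both are then immediate.

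## B Proof for Theorem 1

We first describe the sufficient representations.

**Lemma 1** (Sufficiency)**.** *Let $I(X;S)<\infty$. For a representation $Z$, the following are equivalent: (a) $Z$ is sufficient; (b) $I(X;S|Z)=0$; (c) $M$ is a function of $Z$.*

*Proof.* By (2), $I(X;S)=I(Z;S)+I(X;S|Z)$, and the last term vanishes at $Z=X$. Hence (a) and (b) are equivalent.

Since $Z$ is a function of $X$, the conditional independence (b) says that $P(S\in A_k|X)=P(S\in A_k|Z)$ for all $k$. By the tower property, this reads $M_k=\mathbb E[M_k|Z]$ for all $k$, which is equivalent to (c). ∎

In particular, $M$ is itself sufficient, and $I(X;S|M)=0$.

**Theorem 1** (restated)**.** *Under Assumption 1,*

$$
I(X;T)=I(Z^{\rm sup};T)=I(Z^{\rm sup_{min}};T)\ge I(Z^{\rm ssl};T)\ge I(Z^{\rm ssl_{min}};T)\ge I(X;T)-\epsilon_{\rm info}.
$$

*Proof.*

*Supervised representations.* By (2), every representation satisfies $I(Z;T)\le I(X;T)$, and $Z=X$ attains equality. This proves the two equalities and the first inequality.

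*Self-supervised representations.* Let $Y$ and $Z$ be sufficient. By Lemma 1, $M$ is a function of each of them. Therefore

$$
\begin{aligned}
I(Y;T)&=I(M;T)+I(Y;T|M) &&\text{as $M$ is a function of $Y$,}\\
&\le I(Z;T)+I(Y;S,T|M) &&\text{as $M$ is a function of $Z$, and $T$ of $(S,T)$,}\\
&=I(Z;T)+I(Y;T|M,S) &&\text{as $I(Y;S|M)\le I(X;S|M)=0$.}
\end{aligned}
$$

This is (1). We substitute into it twice.

1. *Ordering.* Take $Y=Z^{\rm ssl_{min}}$ and $Z=Z^{\rm ssl}$. Since $M$ is sufficient and $Y$ attains the finite minimum in Definition 2, (2) gives
$$
I(Y;T|M,S)\le H(Y|M,S)=H(Y|S)-H(M|S)\le0.
$$
Hence $I(Z^{\rm ssl_{min}};T)\le I(Z^{\rm ssl};T)$.

2. *Loss bound.* Take $Y=X$ and $Z=Z^{\rm ssl_{min}}$. Since $M$ is a function of $X$, (2) gives
$$
I(X;T|M,S)\le I(X;T|S)\le\epsilon_{\rm info}.
$$
Hence $I(X;T)\le I(Z^{\rm ssl_{min}};T)+\epsilon_{\rm info}$. ∎

## C Proof for Theorem 2

*Proof.* Write $W:=Z^{\rm ssl_{min}}$. Recall that $I(Z;X|C)=H(Z|C)$ for every representation $Z$ and every variable $C$.

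*The identity.* The chain rule and (2) give

$$
H(Z|T)=I(Z;S|T)+H(Z|S,T),\qquad I(X;S|T)=I(Z;S|T)+\delta(Z).
$$

For sufficient $Z$ we have $I(X;S|Z)=0$, so

$$
0\le\delta(Z)\le I(X;S,T|Z)=I(X;T|Z,S)\le I(X;T|S)\le\epsilon_{\rm info}.
$$

In particular $\delta(Z)$ is finite, and eliminating $I(Z;S|T)$ proves the identity.

*The inequalities.* At $Z=W$, the identity gives $I(W;X|T)\ge I(X;S|T)-\epsilon_{\rm info}$. Appendix B showed that $I(W;S|M)=0$ and $H(W|M,S)=0$. Their sum is $H(W|M)$, so $H(W|M,T)=0$ as well. By Lemma 1 and (2),

$$
H(W|T)=H(M|T)+H(W|M,T)=H(M|T)\le H(Z^{\rm ssl}|T),
$$

which is the remaining inequality.

*Tasks determined by the input.* If $T$ is a function of $X$, then (2) gives $\delta(Z)\le I(X;S|Z)=0$. Also, $T$ is then a representation that maximizes $I(\,\cdot\,;T)$ and has $H(T|T)=0$, so $I(Z^{\rm sup_{min}};X|T)=0$. Every relation in (3) now holds, except possibly $I(W;X|T)=I(X;S|T)$.

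The identity gives $I(W;X|T)=I(X;S|T)+H(W|S,T)$. Its left side is finite, because it is at most $H(W)=I(W;S)+H(W|S)$. So the last relation holds exactly when $H(W|S,T)=0$. ∎
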